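\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Nearly Tight Backlog Bounds for Cooperative Networks with Slow Production Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ entities produces and exchanges $K$ commodities, and splits the cost savings by Nash bargaining. Production plans can change only once every $T$ slots. How many requests must be kept waiting? Can local decisions reach this limit when the demand rates are unknown? We assume bounded i.i.d. demands, finite plan sets, capacity slack $\epsilon$, and a bargain that saves every entity at least $\delta$. We give a distributed policy, for any connected graph, under which each entity pays at most $\delta$ above its Nash cost. Its long-run backlog is
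\[
O\Big(NK\Big[\tfrac{1}{\epsilon\delta}+T\min\big\{\sqrt K,\tfrac{1}{\epsilon\delta}\big\}\Big]\Big)
\]
if $\min\{T,1/(\epsilon\delta)\}\le\exp(K/\log^3(2K))$, and is larger by a factor of at most $(\log T)^{1/4+o(1)}$ otherwise. We also show that no policy beats the displayed order in the worst case. This lower bound holds on every bounded-degree graph in which each entity has an outside supplier, for $\epsilon\le1/2$, $K$ above a constant and $\epsilon\delta$ below one. The results sharpen the guarantee stated by Iosifidis and Tassiulas, where the planning period multiplies the price of accuracy.
\end{abstract}

\section{Introduction}

Economic entities (EE) with different production capabilities can lower their costs by serving one another's requests. They will do so only if the savings are divided fairly and the requests do not wait too long. These goals conflict for two reasons. Demand is random, so short queues need spare capacity, and someone has to pay for it. Production is also inflexible: an EE that commits to a plan for $T$ slots makes too much of some commodities and too little of others.

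Iosifidis and Tassiulas \cite{it} introduced a dynamic model of such an economy. Their main theorem \cite[Theorem 3]{it} states that a distributed policy comes within $\gamma$ of the optimal Nash product, with a backlog of order $TK|\mathcal E|/(\epsilon\gamma)$. Here $\mathcal E$ is the set of exchange links and $\epsilon$ is the capacity slack. The two sources of delay are multiplied in this bound, and the authors ask for a better dependence on the time-scale separation. We address the question: \emph{what is the smallest backlog that can be guaranteed together with a nearly fair division of the savings?} Throughout, demands are bounded and i.i.d. over time, plan sets are finite, and cooperation strictly benefits every EE.

In the first part of the paper we show how the entities can agree on an operating point by exchanging prices with their neighbors. They learn their Nash costs, add a tolerance $\delta$ to each, and spend it on the largest service margin that can be given to all queues at once. They need no prior knowledge of the demand rates or of $\epsilon$.

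In the second part we turn this point into a schedule. Each producer orders its plans so that the cumulative output of every commodity stays near its target. The resulting policy protects each EE separately, and its backlog bound does not involve the degrees of the graph. For small $\delta$, randomness contributes $O(1/(\epsilon\delta))$ per queue on average, whatever the value of $T$. Slow planning contributes $O(T\sqrt K)$, unless $T$ and $1/(\epsilon\delta)$ are both nearly exponential in $K$ or larger. In that range we lose a small logarithmic factor.

Finally, we prove that both contributions are necessary in the worst case on bounded-degree graphs, even for a central planner who knows the statistics. This reveals a transition at $K\approx(\epsilon\delta)^{-2}$. With fewer commodities the two sources of delay add. With more, they multiply under every policy.

Section \ref{sec:cost} gives the model and the negotiation of the operating point. Section \ref{sec:seq} presents the policy and the main theorem, and Section \ref{sec:lower} the lower bound. Section \ref{sec:disc} discusses related work. The proofs are in the Appendix.

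\section{Cost Sharing}\label{sec:cost}

We use the model of \cite{it}. There are $N$ entities and $K$ commodities. The directed graph $G=(\mathcal N,\mathcal E)$ is weakly connected and contains all loops. We write $\mathcal N_i^-$ for the suppliers of $i$ and $\mathcal N_j^+$ for the customers of $j$. Messages can travel both ways along an edge.

In slot $t=0,1,\ldots$, EE $i$ generates $A_{ik}(t)\in[0,1]$ requests for commodity $k$. The arrays $A(t)$ are i.i.d. with mean $a$; entries of one array may be dependent. Slots are grouped in periods of length $T$. For each period, EE $j$ selects a plan $p$ from a finite set $\mathcal P_j$. It pays $c_{jp}\in[0,1]$ and produces $B^p_{jk}\in[0,1]$ units of commodity $k$ per slot. One plan is idling, with no cost and no output. The unit ranges are only a choice of scale.

In each slot a producer gives its whole output of a commodity to at most one customer, and unused output is lost. If $M_{ik}(t)$ is the amount offered to queue $(i,k)$, then $X_{ik}(0)=0$ and
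\begin{equation}
X_{ik}(t+1)=[X_{ik}(t)-M_{ik}(t)]^++A_{ik}(t). \label{eq:queue}
\end{equation}
A policy may be randomized, but it cannot see future demands. Its backlog is
\[
\overline X=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_{i,k}E[X_{ik}(\tau)].
\]
Likewise, $\overline c_j$ is the upper limit of the expected average cost of $j$ per period.

An action of $j$ is a plan together with an assignment of the outputs. It determines a cost $c_j$ and deliveries $f_{jik}$. Let $\mathcal X_j$ be the convex hull of these vectors. An \emph{operating point} is an element $x$ of $\mathcal X=\prod_j\mathcal X_j$. It has costs $c_j(x)$ and service rates $\mu_{ik}(x)=\sum_jf_{jik}$. Working alone, EE $j$ would pay
\[
J_j(a_j)=\min_{\zeta}\Big\{\sum_p\zeta_pc_{jp}:\ \sum_p\zeta_pB^p_{jk}\ge a_{jk}\ \ \forall k\Big\},
\]
where $\zeta$ ranges over the distributions on $\mathcal P_j$. We abbreviate this to $J_j$. The Nash bargaining solution \cite{nash} attains
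\begin{equation}
H^*=\max\Big\{\prod_j(J_j-c_j(x)):\ \mu(x)\ge a,\ c(x)\le J\Big\}. \label{eq:nash}
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] Every stand-alone problem is feasible, and $H^*>0$.
\item[(A2)] Some $x\in\mathcal X$ has $\mu(x)\ge a+\epsilon\mathbf 1$, where $\epsilon>0$.
\end{itemize}
By strict concavity of the logarithm, all maximizers $x^*$ of (\ref{eq:nash}) have the same cost vector $c^*$. Let $u^*=\min_j(J_j-c_j^*)>0$ be the smallest Nash saving.

Given a tolerance $\delta\in(0,1]$, the \emph{budget} of $j$ is
\[
\kappa_j=\min\{c_j^*+\delta,\ J_j\}.
\]
An EE within its budget is close to its Nash cost and no worse off than alone. The best common margin that the budgets can buy is
\[
\eta^*=\max_{x:\,c(x)\le\kappa}\ \min_{i,k}\big(\mu_{ik}(x)-a_{ik}\big).
\]
\begin{lemma}\label{lem:margin}
Under (A1) and (A2), $\epsilon\min\{\delta,u^*\}\le\eta^*\le1$.
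\end{lemma}

The entities can approach this margin although each knows only its own plans and observes only its own demands. Let $\tilde a,\tilde J,\tilde\kappa$ be local estimates and let $\beta\ge1$. Let $h(u)=\log u$ for $u\ge1/\beta$, continued by its tangent line to the left. We use two concave functions on $\mathcal X$:
\begin{align*}
F_1&=\sum_jh(\tilde J_j-c_j)-\beta\sum_{i,k}\big([\tilde a_{ik}-\mu_{ik}]^+\big)^2,\\
F_2&=-\frac1\beta\log\Big(\sum_{i,k}e^{-\beta(\mu_{ik}-\tilde a_{ik})}+\sum_je^{-\beta-\beta^2(\tilde\kappa_j-c_j)}\Big).
\end{align*}
Each is maximized by \emph{price rounds} $s=0,1,\ldots$, starting from $x=0$. In a round, consumer $i$ posts prices $\pi_{ik}$ and producer $j$ computes a weight $\omega_j$ at the current point:
\begin{align*}
F_1:&\quad \pi_{ik}=2\beta[\tilde a_{ik}-\mu_{ik}]^+,&&\omega_j=h'(\tilde J_j-c_j),\\
F_2:&\quad \pi_{ik}=e^{-\beta(\mu_{ik}-\tilde a_{ik})},&&\omega_j=\beta e^{-\beta-\beta^2(\tilde\kappa_j-c_j)}.
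\end{align*}
The producer finds a plan maximizing
\[
\sum_kB^p_{jk}\max_{i\in\mathcal N_j^+}\pi_{ik}-\omega_jc_{jp}
\]
and assigns each commodity to a highest bidder. It moves $x_j$ a fraction $2/(s+2)$ of the way to this action, and reports the new deliveries to its customers. These rounds exchange messages only. Algorithm \ref{alg:neg} performs one round per period and takes $4r$ periods.

\begin{algorithm}[t]
\nl Each EE observes its demands for $r$ periods and sets $\tilde a_{ik}$ to the sample mean minus $r^{-1/3}$.\\
\nl Set $\beta=r^{1/4}$ and $\tilde J_j=J_j(\tilde a_j)$, or $\tilde J_j=1$ if that problem is infeasible.\\
\nl Run $r$ price rounds for $F_1$, ending at $x'$. Set $\tilde\kappa_j=\min\{c_j(x')+\delta,\tilde J_j\}$.\\
\nl Run $r$ price rounds for $F_2$, ending at $x$.\\
\nl EE $i$ sets $\hat\eta=\min_k(\mu_{ik}(x)-\tilde a_{ik})$. For $r$ rounds it replaces $\hat\eta$ by the least value held by itself or a neighbor.
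\caption{Negotiation with parameter $r$}\label{alg:neg}
\end{algorithm}

\begin{lemma}\label{lem:neg}
Assume (A1) and (A2). There are numbers $e_r\to0$, depending on the economy and on $\delta$, with the following property. For $r\ge N$, with probability at least $1-2NK\exp(-2r^{1/3})$, all entities end Algorithm \ref{alg:neg} with the same $\hat\eta$, and
\[
c(x)\le\kappa+e_r\mathbf 1,\quad \mu(x)\ge a+(\eta^*-e_r)\mathbf 1,\quad|\hat\eta-\eta^*|\le e_r.
\]
\end{lemma}

\section{Production Sequencing}\label{sec:seq}

An operating point says how often each plan should be used, but not when. Independent draws in each period create noise whose variance per slot is of order $T$, and this leads to a bound of order $T/\eta^*$ per queue. We instead draw the plans for a block of $L$ periods together, and then choose their order.

Let $S(K,L)$ be the least number such that any $L$ vectors in $[-1,1]^K$ with sum zero can be ordered with all partial sums in $[-S,S]^K$. Define
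\[
\psi(y)=\log(y+16)\,\big(\log\log(y+16)\big)^3 .
\]
The letter $C$ denotes absolute constants. The next lemma follows from known results \cite{gs,at,chob}.
\begin{lemma}\label{lem:order}
$S(K,L)\le\min\{K,\ C\sqrt{K+\psi(L)}\}$.
\end{lemma}

The policy runs in epochs $r=1,2,\ldots$, and epoch $r$ has $4r$ periods. During epoch $r$ the entities execute Algorithm \ref{alg:neg} with parameter $r$. Meanwhile they produce according to Algorithm \ref{alg:prod}, using the $x$ and $\hat\eta$ found in the previous epoch. They idle in epoch 1. The distribution in line 1 exists by Carath\'eodory's theorem. All random draws are independent, and the last block of an epoch is cut short if necessary.

\begin{algorithm}[t]
\nl Choose a distribution $\zeta$ on at most $K+2$ plans with mean cost $c_j(x)$ and mean outputs $b_{jk}\ge\sum_if_{jik}$.\\
\nl Set $\rho_{jik}=f_{jik}/b_{jk}$, with $0/0=0$.\\
\nl If $0<\hat\eta<K^{-1/2}$, set $L=(K+2)^2\min\{T,\lceil1/\hat\eta\rceil\}$. Otherwise set $L=1$.\\
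\nl \For{each block of $L$ periods}{
\nl Split $[0,1)$ into intervals of lengths $\zeta_p$ and draw $U$ uniformly from $[0,1)$. Take one copy of plan $p$ for each point $(U+l)/L$, $0\le l<L$, in its interval.\\
\nl Let $\tilde b_j$ be the average output vector of these $L$ copies. Run them in an order that keeps all partial sums of $B_j^p-\tilde b_j$ within $S(K,L)$ in every coordinate.\\
\nl In each slot, give the output of commodity $k$ to customer $i$ with probability $\rho_{jik}$.
}
\caption{Production and service at EE $j$}\label{alg:prod}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and let $\delta\in(0,1]$. Put $\eta=\epsilon\min\{\delta,u^*\}$ and $y=\min\{T,1/\eta\}$. Under the above policy,
\begin{equation}
\overline c_j\le\min\{c_j^*+\delta,\ J_j\}\quad\text{for every }j, \label{eq:fair}
\end{equation}
and the economy is sustainable with
\begin{equation}
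\overline X\le CNK\Big[\frac1\eta+T\min\Big\{\frac1\eta,\ K,\ \sqrt{K+\psi(y)}\Big\}\Big]. \label{eq:upper}
\end{equation}
\end{theorem}

The constant in (\ref{eq:upper}) does not depend on the graph, the plans or the demand distribution. The only input to the policy is $\delta$. Since all savings lie in $[0,1]$, (\ref{eq:fair}) implies $\prod_j(J_j-\overline c_j)\ge H^*-N\delta$. A loss $\gamma\le Nu^*$ in the Nash product is therefore achieved with backlog
\begin{equation}
O\big(N^2K/(\epsilon\gamma)+TNK^2\big). \label{eq:compare}
\end{equation}
In contrast with \cite[Theorem 3]{it}, the coefficient of $1/(\epsilon\gamma)$ is free of $T$.

\section{Unavoidable Backlogs}\label{sec:lower}

We now ask whether any policy can do better. It may be centralized, know the demand distribution, and react to the queues. We also weaken (\ref{eq:fair}) to a bound on the total cost. Let
\[
\Phi(\eta)=NK\Big[\frac1\eta+T\min\Big\{\frac1\eta,\ \sqrt K\Big\}\Big].
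\]

\begin{theorem}\label{thm:lower}
Let $G$ satisfy $2\le|\mathcal N_i^-|\le\Delta$ and $|\mathcal N_i^+|\le\Delta$ for all $i$. Let $K\ge2\Delta^2$, $T\ge1$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1]$, with $\epsilon\delta\le1/(96\Delta)$. There is an economy on $G$ with independent demands, satisfying (A1), (A2) and $u^*=1$, in which every policy with $\sum_j\overline c_j\le\sum_jc_j^*+N\delta$ has
\[
\overline X\ge c_\Delta\,\Phi(\epsilon\delta).
\]
The constant $c_\Delta>0$ depends only on $\Delta$.
\end{theorem}

The ratio of (\ref{eq:upper}) to $\Phi(\eta)$ is at most
\[
C\min\big\{\sqrt K,\ \sqrt{1+\psi(y)/K}\big\}\le 2C\,\psi(y)^{1/4}.
\]
Hence, in the range of Theorem \ref{thm:lower} and for fixed $\Delta$, the worst-case backlog over economies with $u^*\ge\delta$ is $\Theta(\Phi(\epsilon\delta))$ if $y\le\exp(K/\log^3(2K))$ or if $K$ is bounded. In the remaining range our bounds do not match, and they differ by a factor of at most $(\log y)^{1/4+o(1)}$.

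Both theorems extend to the cost-free setting of \cite[Theorem 2]{it}, with $\eta=\epsilon$ and without (A1). For the upper bound, set $J_j=\tilde J_j=\delta=1$; the proofs are unchanged. For the lower bound, take $\delta=1$, which makes the cost condition vacuous.

The factor $N^2$ in (\ref{eq:compare}) is also necessary. Take a long directed cycle. In the economies constructed below, $c^*=0$ and $J=\mathbf 1$, so $\prod_j(J_j-\overline c_j)\ge H^*-1/2$ forces $\sum_j\overline c_j\le\log2$. Theorem \ref{thm:lower} with $\delta=1/N$ then gives $\overline X=\Omega(N^2K/\epsilon)$. The bound stated in \cite[Theorem 3]{it} would be $O(TNK/\epsilon)$. So if the Nash product is formed from long-run savings, as in the benchmark problem of \cite{it}, the constants stated there cannot hold for $N\gg T$. Our proofs do not use that theorem.

\section{Discussion and Conclusions}\label{sec:disc}

The model, the bargaining benchmark and the question about time scales come from \cite{it}. That paper follows the two-time-scale Lyapunov analysis of \cite{yao}, whose drift constant grows with $T$. For control in every slot, logarithmic or polylogarithmic cost--delay tradeoffs are known \cite{neely,hn,hlh,sn}. They rely on nondegeneracy conditions, have instance-dependent constants, and in some cases drop requests. On such instances they can have a better dependence on $\delta$ than (\ref{eq:upper}), which is a worst-case guarantee. Learning an operating point from past data is also the idea behind \cite{hlh}.

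Lower bounds on cost--delay tradeoffs go back to Berry and Gallager \cite{bg}. The order $1/\delta$ at a corner of a piecewise linear cost is known for a single queue \cite{suk}, and the first term of Theorem \ref{thm:lower} is a network version of that effect. Minimax bounds for finite-time queue lengths appear in \cite{ltx,ltx2}. We know of no earlier result that determines the joint dependence on the planning period, the number of commodities and the fairness tolerance.

Our tools have known origins. The price rounds are Frank--Wolfe steps \cite{jaggi}, the blocks use systematic sampling \cite{madow}, and the queue estimates use Kingman's inequality \cite{kingman}. Steinitz orderings have long been used in machine scheduling \cite{sev}. The plans in the lower bound come from a discrete form of Kashin's embedding \cite{kashin}. The recent Euclidean Steinitz theorem \cite{euc} does not directly improve Lemma \ref{lem:order}, since for vectors in the cube it bounds each coordinate only by $O(K)$.

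Three limitations remain. The logarithmic gap described in Section \ref{sec:lower} comes entirely from Lemma \ref{lem:order}. Our guarantees concern long-run averages, and we have not bounded the learning transient uniformly. Finally, as in \cite{it}, incentive compatibility means individual rationality together with closeness to the Nash solution; the entities are assumed to report truthfully.

\section*{APPENDIX}

\noindent\underline{\textbf{Proof of Lemma \ref{lem:margin}}}: Let $\alpha=\min\{\delta,u^*\}$. Mix $x^*$ with the point in (A2), giving the latter weight $\alpha$. The result has all margins at least $\alpha\epsilon$, and costs at most $c_j^*+\alpha\le\kappa_j$. Also $\sum_i\mu_{ik}\le N$ at every point, so $\eta^*\le1$. Q.E.D.

\vspace{2mm}
\noindent\underline{\textbf{Proof of Lemma \ref{lem:neg}}}: By Hoeffding's inequality, with the stated probability
\begin{equation}
a-2r^{-1/3}\mathbf 1\le\tilde a\le a. \label{eq:acc}
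\end{equation}
For $r\ge N$, line 5 gives every EE the value $\hat\eta=\min_{i,k}(\mu_{ik}(x)-\tilde a_{ik})$. It suffices to show that the three errors vanish along every sequence $r\to\infty$ of estimates satisfying (\ref{eq:acc}). Constants in this proof may depend on the economy.

The function $J_j(\cdot)$ is polyhedral and convex, hence continuous on its domain. The domain contains $\tilde a_j$ because $\tilde a_j\le a_j$. Thus $\tilde J\to J$.

We use the Frank--Wolfe bound \cite[Theorem 1]{jaggi}. Suppose $F$ is concave with $\Lambda$-Lipschitz gradient on a compact convex set of diameter $D$. Then $r$ steps of sizes $2/(s+2)$ toward maximizers of its linearization end within $2\Lambda D^2/(r+2)$ of the maximum. For $F_1$ and $F_2$, the derivatives in $\mu_{ik}$ and $c_j$ are $\pi_{ik}$ and $-\omega_j$, up to one common positive factor. Since $\mathcal X$ is a product, a price round is exactly such a step. We have $\Lambda=O(\beta^2)$ for $F_1$ and $\Lambda=O(\beta^3)$ for $F_2$. Both runs therefore end within $o(1)$ of their maxima.

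\emph{First run.} By (\ref{eq:acc}) the penalty vanishes at $x^*$, so $F_1(x')\ge\log H^*-o(1)$. Every term of $F_1$ is nonpositive, so each is bounded below at $x'$. Hence $[\tilde a_{ik}-\mu_{ik}(x')]^+\to0$. Moreover, $h\le-\log\beta$ to the left of $1/\beta$, so $\tilde J_j-c_j(x')$ stays above a positive constant for large $r$. Every limit point of $x'$ is thus feasible in (\ref{eq:nash}), with value at least $H^*$. It follows that $c(x')\to c^*$ and $\tilde\kappa\to\kappa$.

\emph{Second run.} The function $F_2$ differs by at most $\beta^{-1}\log(NK+N)$ from
\[
F_0=\min\Big\{\min_{i,k}(\mu_{ik}-\tilde a_{ik}),\ \min_j\big(1+\beta(\tilde\kappa_j-c_j)\big)\Big\}.
\]
Fix $\alpha\in(0,1)$. Mix a point attaining $\eta^*$ with $x^*$, giving $x^*$ weight $\alpha$. Since $c_j^*<\kappa_j$, the mixture has costs below $\tilde\kappa$ for large $r$, and then $F_0\ge(1-\alpha)\eta^*$ there. As $\alpha$ is arbitrary, the output satisfies $F_0(x)\ge\eta^*-o(1)$. This gives $\mu_{ik}(x)\ge a_{ik}+\eta^*-o(1)$ and $\hat\eta\ge\eta^*-o(1)$. It also gives $c_j(x)\le\tilde\kappa_j+1/\beta$ for large $r$. Every limit point of $x$ therefore respects the budgets, so $\limsup\hat\eta\le\eta^*$. Q.E.D.

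\vspace{2mm}
\noindent\underline{\textbf{Proof of Lemma \ref{lem:order}}}: Grinberg and Sevast'yanov \cite{gs} proved that a zero-sum family in the unit ball of any norm on $\mathbb R^K$ has an ordering with all partial sums of norm at most $K$. This is the first bound.

For the second we use Altschuler and Tikhomirov \cite[Theorem 1.1]{at}, with their exponent parameter equal to 1. Let $d\ge2$, and fix a sequence of $L$ vectors with entries in $[-1,1]$, each with at most $d$ nonzero entries. Their randomized algorithm finds signs whose signed partial sums all have maximum norm at most $C\sqrt d$, except with probability $CL\exp(-d/(C\log^3(ed)))$. Take $d=K+\lceil C'\psi(L)\rceil$ with $C'$ a large absolute constant, padding the vectors with zeros. The failure probability is then below one, so such signs exist.

We finish with Chobanyan's argument \cite{chob}. Take a best ordering of a zero-sum family. Let its partial sums be $P_l$, with largest norm $S$, and let $Q_l$ be its signed partial sums. List the positively signed vectors in order, followed by the others in reverse order. Each new partial sum equals $(P_l+Q_l)/2$ or $-(P_l-Q_l)/2$ for some $l$. Optimality gives $S\le(S+C\sqrt d)/2$, so $S\le C\sqrt d$. Q.E.D.

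\vspace{2mm}
\noindent\underline{\textbf{Proof of Theorem \ref{thm:upper}}}: The right side of (\ref{eq:upper}) is nonincreasing in $\eta$. By Lemma \ref{lem:margin} we may therefore prove it with $\eta=\eta^*$. Let $\Gamma\ge1$ be the minimum that appears in (\ref{eq:upper}), and put $\theta=\eta/9$.

Call epoch $r>N$ \emph{good} if the preceding negotiation satisfied the conclusions of Lemma \ref{lem:neg} and $e_{r-1}\le\eta/2$. This is decided before the epoch starts. The probability that epoch $r$ is not good decays faster than any power of $r$. In a good epoch all producers use the same $L$, and
\begin{equation}
\mu_{ik}\ge a_{ik}+\eta/2,\qquad \eta/2\le\hat\eta\le2\eta. \label{eq:good}
\end{equation}

\emph{Step 1: costs.} In a block, the number $n_p$ of copies of plan $p$ satisfies $E[n_p]=L\zeta_p$ and $|n_p-L\zeta_p|\le1$. Hence
\begin{equation}
E[\tilde b_{jk}]=b_{jk},\quad|\tilde b_{jk}-b_{jk}|\le\sigma/L, \label{eq:block}
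\end{equation}
where $\sigma=\min\{L,K+2\}$. Also, a complete block has expected cost $c_j(x)$ per period, which is at most $\kappa_j+e_{r-1}$ in a good epoch. The incomplete block has at most $(K+2)^2T$ periods. So the expected average cost in epoch $r$ is at most $\kappa_j+o(1)$. The length of an epoch is negligible compared with the time elapsed before it, and (\ref{eq:fair}) follows.

\emph{Step 2: one good epoch.} Condition on the history before a good epoch, and count slots from its start. Fix a queue $(i,k)$ and omit its indices. Define
\[
\xi(t)=\max_{0\le s\le t}\sum_{\tau=s}^{t-1}\big(A(\tau)-M(\tau)+\theta\big).
\]
By (\ref{eq:queue}), $X(t+1)\le\max\{X(t)+A(t)-M(t),1\}$. Iterating gives
\begin{equation}
X(t)\le[X(0)-\theta t]^++1+\xi(t). \label{eq:lindley}
\end{equation}

Let $p_j(\tau)$ be the plan of $j$ in slot $\tau$, and let $\tilde b_{jk}(\tau)$ be its current block average. Put
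\[
M'(\tau)=\sum_j\rho_{jik}B_{jk}^{p_j(\tau)},\qquad M''(\tau)=\sum_j\rho_{jik}\tilde b_{jk}(\tau),
\]
and $\varrho=\varrho_{ik}=\sum_j\rho_{jik}>0$. Since $a+\eta/2\le3/2$, (\ref{eq:good}) gives $(1-\theta)\mu\ge a+3\theta$. Therefore $A-M+\theta\le Y_1+Y_2+Y_3+Y_4$, where
\begin{align*}
Y_1&=A-a-\theta,&Y_2&=(1-\theta)M'-M,\\
Y_3&=(1-\theta)(M''-M'),&Y_4&=(1-\theta)(\mu-M'')-\theta.
\end{align*}
So $\xi(t)\le\xi_1+\dots+\xi_4$, where $\xi_l=\max_s\sum_{\tau=s}^{t-1}Y_l(\tau)$.

We use the following inequality \cite{kingman}. If independent variables $Z_1,Z_2,\ldots$ satisfy $E[e^{\lambda Z_l}]\le1$, their largest partial sum exceeds $v>0$ with probability at most $e^{-\lambda v}$. Its mean, with the empty sum included, is thus at most $1/\lambda$. We apply this backwards in time from $t$.

For $Y_1$, Hoeffding's lemma gives $E[e^{\theta Y_1}]\le e^{\theta^2/8-\theta^2}\le1$. Hence $E[\xi_1]\le1/\theta$.

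For $Y_2$, condition on all plans of the epoch. The variables $M(\tau)$ are then independent. Each is a sum of independent $[0,1]$ variables and has mean $M'(\tau)$. By convexity,
\[
E[e^{-\theta M}]\le e^{-(1-e^{-\theta})M'}\le e^{-\theta(1-\theta)M'}.
\]
Hence $E[\xi_2]\le1/\theta$.

For $Y_3$, consider the sums of $\tilde b_{jk}(\tau)-B_{jk}^{p_j(\tau)}$ from the start of the epoch. They vanish at block boundaries and are linear within periods. At period boundaries they are at most $TS(K,L)$ in absolute value. Hence $\xi_3\le2\varrho\,TS(K,L)$.

The variable $Y_4$ is constant on each block, and independent between blocks. So the maximum defining $\xi_4$ is attained at $s=t$ or at a block boundary. By (\ref{eq:block}), $Y_4+\theta$ is a sum over $j$ of independent centered variables bounded by $\rho_{jik}\sigma/L$. A block, or the part of one that precedes $t$, contributes $nY_4$ for some fixed $n\le LT$. Since $\sum_j\rho_{jik}^2\le\varrho$, Hoeffding's lemma gives
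\[
E[e^{\lambda nY_4}]\le\exp\Big(\frac{\lambda^2n^2\varrho\sigma^2}{2L^2}-\lambda n\theta\Big)\le1
\]
for $\lambda=2\theta L/(T\varrho\sigma^2)$. Hence $E[\xi_4]\le T\varrho\sigma^2/(2\theta L)$.

For each $j$ and $k$ the probabilities $\rho_{jik}$ sum to at most one, so $\sum_{i,k}\varrho_{ik}\le NK$. This is why the degrees do not appear. We obtain
\begin{equation}
\sum_{i,k}E[\xi_{ik}(t)]\le NK\Big(\frac2\theta+2TS(K,L)+\frac{T\sigma^2}{2\theta L}\Big). \label{eq:xi}
\end{equation}

Suppose $L=1$. Then $S(K,L)=0$ and $\sigma=1$. Also $1/\eta\le2\sqrt K$ by (\ref{eq:good}), so $1/\eta\le2\Gamma$.

Suppose $L>1$. Then $\sqrt K\le2/\eta$ and $y/2\le L/(K+2)^2\le3y$. The last term in the parentheses of (\ref{eq:xi}) is at most $T/(\theta y)\le9(1/\eta+T)$. Further, $\psi(L)\le C(K+\psi(y))$ and $K+\psi(y)\le C/\eta^2$. Lemma \ref{lem:order} now gives $S(K,L)\le C\Gamma$.

In both cases,
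\begin{equation}
\sum_{i,k}E[1+\xi_{ik}(t)]\le CNK(1/\eta+T\Gamma). \label{eq:fresh}
\end{equation}
The same four estimates show that $\Pr(\xi_{ik}(t)>v)\le C_0e^{-v/C_0}$. The constant $C_0$ depends on $N,K,T,\eta$, but not on $t$, the epoch or the history.

\emph{Step 3: inherited backlog.} Here the implicit constants may depend on the economy. Epoch $r$ starts at slot $t_r=2r(r-1)T$. Call it \emph{calm} if it is good and $1+\xi_{ik}(t)\le r^{1/4}$ for all $i,k$ and $0\le t\le4rT$. By the tail bound, the probability that it is not calm decays faster than any power of $r$. The same holds for the probability that some epoch $q$ with $r^{1/3}\le q<r$ is not calm.

Suppose all these epochs are calm and $r$ is large. Then (\ref{eq:lindley}) gives
\begin{align*}
X_{ik}(t_{q+1})&\le[X_{ik}(t_q)-4\theta qT]^++q^{1/4}\\
&\le\max\{X_{ik}(t_q)-1,\ r^{1/4}\}.
\end{align*}
We always have $X_{ik}(t)\le t$. So the first of these $r-o(r)$ epochs starts with backlog $O(r^{2/3})$, and $X_{ik}(t_r)\le r^{1/4}$. Using $X_{ik}(t_r)\le t_r$ on the exceptional event, we get $E[X_{ik}(t_r)^2]=O(r^{1/2})$.

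The first term of (\ref{eq:lindley}), summed over epoch $r$, is at most $X_{ik}(t_r)+X_{ik}(t_r)^2/\theta$. Its expectation is $O(r^{1/2})$, while the epoch has $4rT$ slots. The event that the epoch is not good adds at most $NKt_{r+1}^2$ times its probability, which tends to zero. Only (\ref{eq:fresh}) remains in the long-run average, and this proves (\ref{eq:upper}). Q.E.D.

\vspace{2mm}
\noindent\underline{\textbf{Proof of Theorem \ref{thm:lower}}}: We build one economy for each term of $\Phi$. The one for the larger term proves the theorem.

\emph{Step 1: the common construction.} Color the entities so that two with a common supplier have different colors. Each conflicts with at most $\Delta(\Delta-1)$ others, so $\Delta^2$ colors suffice. Give each color its own $n=\lfloor K/(2\Delta^2)\rfloor\ge K/(4\Delta^2)$ pairs of commodities. Let $\mathcal K_i$ be the $2n$ commodities of the color of $i$. For each $i$, choose a \emph{partner} in $\mathcal N_i^-\setminus\{i\}$.

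Let $g^1,\ldots,g^P\in[0,1/2]^{2n}$ be vectors whose two entries in each pair sum to $1/2$, and let $\bar g$ be their average. Besides idling, EE $j$ has two plans for each $p$:
\begin{itemize}
\item The \emph{basic} plan costs 0. It yields $g^p$ on $\mathcal K_j$, and $\epsilon$ of each commodity in $\mathcal K_i$ for every $i$ whose partner is $j$.
\item The \emph{boosted} plan costs 1. It yields $\epsilon$ more of every one of the $K$ commodities.
\end{itemize}
EE $i$ has mean demand $\bar g+\epsilon\mathbf 1$ on $\mathcal K_i$, and no other demand.

Uniform use of the basic plans meets all demands at no cost. With the boosted plans, each EE can keep the extra output for itself, so (A2) holds. Alone, an EE needs $1/2+2\epsilon$ per pair. It must therefore boost all the time, and uniform boosting suffices. Thus $J=\mathbf 1$, $c^*=0$ and $H^*=u^*=1$.

Let $W_i(t)$ be $\epsilon$ times the number of suppliers of $i$ that boost in slot $t$. Let $p_i(t)$ be the index of the plan of $i$, taken to be 1 if $i$ idles. By the coloring, the only suppliers of $i$ whose basic plans yield commodities in $\mathcal K_i$ are $i$ and its partner. Hence
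\begin{equation}
M_{ik}(t)\le g_k^{p_i(t)}+\epsilon+W_i(t),\qquad k\in\mathcal K_i. \label{eq:supply}
\end{equation}

Assume $\overline X<\infty$. Pass to a sequence of horizons along which the time averages of all $E[X_{ik}(t)]$ and $E[W_i(t)]$ converge, with limits $x_{ik}$ and $w_i$. Then $\overline X\ge\sum x_{ik}$. The cost condition gives
\begin{equation}
\sum_iw_i\le Nw,\qquad w:=\Delta\epsilon\delta\le1/96. \label{eq:budget}
\end{equation}

\emph{Step 2: random demands.} Take $P=1$ and $g^1=\frac14\mathbf 1$. For $k\in\mathcal K_i$, let $A_{ik}(t)=a_{ik}+Z_{ik}(t)$, where the $Z_{ik}(t)$ are independent and uniform on $\{\pm1/4\}$. Fix such a queue and omit its indices. Since $X(t+1)\ge A(t)$, we have $x\ge1/4$.

Write $X(t+1)=X(t)+Z(t)+D(t)$, where $D=a-\min\{X,M\}$. By (\ref{eq:supply}), $D\ge-W_i$, so $D^+\le D+W_i$. Also $\sum_{\tau<t}E[D(\tau)]=E[X(t)]$. This is $o(t)$, because $X$ grows by at most one per slot and has a bounded time-average mean. So the time average of $E[D^+]$ is asymptotically at most $w_i$.

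Let $\phi(v)=([2x+1/4-v]^+)^2$. This function is convex and nonincreasing, and $\phi'(v)\ge-(4x+1)\ge-8x$ for $v\ge-1/4$. Thus $\phi(X+Z+D)\ge\phi(X+Z)-8xD^+$. Since $Z(t)$ is independent of $X(t)$,
\begin{align*}
E[\phi(X(t+1))]-E[\phi(X(t))]\ge{}&\tfrac1{16}\Pr(X(t)\le2x)\\
&-8xE[D(t)^+].
\end{align*}
Now average over time. The left side tends to zero because $\phi$ is bounded on $[0,\infty)$. By Markov's inequality, the average probability is asymptotically at least $1/2$. Hence $8xw_i\ge1/32$. Summing over the queues, and using (\ref{eq:budget}) and convexity,
\[
\overline X\ge2n\sum_i\frac1{256w_i}\ge\frac{nN}{128w}\ge c_\Delta\frac{NK}{\epsilon\delta}.
\]

\emph{Step 3: plans that cannot cancel quickly.} We claim that there are $P\ge\max\{2,n/128\}$ and $R\in\{\pm1\}^{n\times P}$ with the following property. For every nonnegative integer vector $z$ whose entries have sum $m\in[1,P/2]$, at least $n/16$ rows $R_l$ satisfy
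\begin{equation}
\big|\big\langle R_l,\ z-\tfrac mP\mathbf 1\big\rangle\big|\ge\sqrt m/3. \label{eq:spread}
\end{equation}
For $n<128$, take $P=2$ and all rows equal to $(1,-1)$.

For $n\ge128$, take $P=\lfloor n/64\rfloor$ and independent uniform signs. Integrality gives $\|z-\frac mP\mathbf 1\|_2^2\ge m-m^2/P\ge m/2$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley--Zygmund inequality, the sum is at least half its standard deviation in absolute value with probability at least $3/16$. So each row satisfies (\ref{eq:spread}) with at least this probability. By Hoeffding's inequality, fewer than $n/16$ rows do so with probability at most $e^{-n/32}$. There are at most $\binom{2P}{P}\le4^P<e^{n/32}$ vectors $z$, and the claim follows.

\emph{Step 4: slow planning.} Let the entries of $g^p$ in pair $l$ be $(1\pm R_{lp})/4$, and let all demands be deterministic. Put
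\[
m=\min\big\{\lfloor P/2\rfloor,\ \lfloor(96w)^{-2}\rfloor\big\}\ge1.
\]
Consider EE $i$ and any $m$ consecutive periods. Let $z$ count the indices $p_i$ used in them. For each row satisfying (\ref{eq:spread}), one commodity $k$ of that pair has
\[
\sum_\tau\big(\bar g_k-g_k^{p_i(\tau)}\big)\ge T\sqrt m/12,
\]
where the sum is over the slots of these periods. Extending the sum by $s\le T/12$ slots lowers it by at most $T/24$.

By (\ref{eq:queue}), a backlog is at least the demand minus the offered service over any interval ending at the present slot. So (\ref{eq:supply}) shows that, in at least $T/12$ slots $t$ of the next period,
\[
\sum_kX_{ik}(t)\ge\frac n{16}\Big[\frac{T\sqrt m}{24}-\sum_\tau W_i(\tau)\Big]^+,
\]
where $\tau$ now ranges over all $m+1$ periods. This holds on every sample path. Take expectations, average over the position of the window, and sum over $i$. Since $(m+1)w\le2mw\le\sqrt m/48$, (\ref{eq:budget}) gives
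\[
\overline X\ge\frac{nNT}{192}\Big(\frac{\sqrt m}{24}-(m+1)w\Big)\ge\frac{nNT\sqrt m}{9216}.
\]
Finally, $m\ge\min\{n/512,\ (96w)^{-2}/2\}$. Hence $\overline X\ge c_\Delta NKT\min\{\sqrt K,1/(\epsilon\delta)\}$. Q.E.D.

\end{document}
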